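# An all-or-nothing theorem for conservative bounds in two-stage stochastic linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Partition refinement returns a first-stage decision together with a guaranteed upper bound on its expected cost. For a fixed number $d$ of independent uniform parameters and a 1-Lipschitz recourse function, a gap $\varepsilon$ costs $O(\varepsilon^{-d/2})$ recourse evaluations. This order is optimal for general convex functions, but a linear program with few constraints is far more special. We prove that the possible gain is all or nothing.

Suppose that, in a single dimension $d$ and for some $\gamma>0$, a deterministic method running in time polynomial in $1/\varepsilon$ attains gap $\varepsilon$ with $o(\varepsilon^{-d/2})$ adaptive evaluations on monotone recourse functions with at most $\varepsilon^{-\gamma}$ constraints. Then, in every dimension $d$, one can list scenarios in time polynomial in $m$, $d$ and $1/\varepsilon$ that give a conservative $\varepsilon$-optimal decision for every fixed-recourse problem with $m$ second-stage constraints, 1-Lipschitz recourse and independent parameters in $[0,1]$. The converse also holds.

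We do not decide whether these equivalent statements are true. We show that they follow from the Impagliazzo–Wigderson hypothesis, and that they imply a circuit lower bound $2^{\Omega(\sqrt n)}$ for a function computable in time $2^{O(n)}$. For methods that read the problem data, even verifying an $\varepsilon$-accurate upper bound in time $\varepsilon^{-d/2+\gamma}$ times a polynomial in the input length implies $\mathrm{NQP}\not\subseteq\mathrm{P/poly}$.

**Keywords** two-stage stochastic programming · partition refinement · conservative solution · scenario generation · derandomization

**Mathematics Subject Classification** 90C15 · 68Q17 · 65D32

## 1 Introduction

In two-stage stochastic programming, a decision is charged the expected optimal value of a linear program whose data are revealed later. Sampling estimates this expectation with polynomial effort [26], but its guarantee is statistical. A decision maker who wants a cost estimate that is certainly not too low needs a deterministic bound.

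The classical deterministic bounds apply the inequalities of Jensen and Edmundson–Madansky on the cells of a partition [14, 4, 8]. Gamboa, Valladão and Street [9] optimize the upper bound itself. Their conservative partition refinement (CPR) method therefore returns, at every iteration, a decision whose true cost does not exceed the reported one. Its main obstacle is the dimension $d$ of the uncertainty, which they address by reducing the work per cell. The number of cells remains: for a gap $\varepsilon$, a grid needs on the order of $\varepsilon^{-d/2}$.

For arbitrary convex functions no deterministic method has a better order [19], and exponential dependence on $d$ is unavoidable [12]. These lower bounds build a function around the points queried, and its description grows with the number of points. They say nothing about the usual situation, in which the second-stage program is much smaller than the partition. The known hardness results for linear recourse [6, 10, 5] concern exponentially small errors and do not identify the order in $\varepsilon$. Bounds with $d+1$ evaluations exist, but they do not achieve a prescribed accuracy; see the survey [21].

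This study asks how much can be gained from knowing that the recourse is a small linear program. One might expect a range of answers, with better refinement rules saving logarithms or small powers in particular dimensions. We show that, for efficient methods based on recourse evaluations, any asymptotic saving in any one dimension already removes the curse of dimensionality. The main contributions are the following:

- **An equivalence (Theorem 1).** An efficient method with $o(\varepsilon^{-d/2})$ evaluations exists in some dimension if and only if universal scenario sets can be listed in fully polynomial time in all dimensions. The first statement need only hold for monotone recourse and uniform data. The second covers all Lipschitz linear recourse functions and all independent bounded marginals. The equivalence uses no unproved hypothesis.
- **Its place in complexity theory (Theorem 2).** The two statements follow from the standard hypothesis of [17], and they imply superpolynomial circuit lower bounds.
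- **A barrier for arbitrary methods (Theorem 3).** Lowering the exponent $d/2$ in the running time implies a circuit lower bound, even if the method reads the data and only verifies a certificate.

The closest phenomenon we know is the bootstrapping of hitting sets for algebraic circuits [1, 20]. Turning a small test set into a hard function, and a hard function into a generator, is standard for Boolean circuits [23, 17, 16]. The work here is to carry out both steps within linear recourse functions, losing only a constant factor against $\varepsilon^{-d/2}$ in the first and only a polynomial in the second.

Section 2 fixes notation and reviews the partition bounds. Section 3 relates recourse functions to Boolean functions. Section 4 states the equivalence and the resulting conservative method. Section 5 gives the consequences for circuits, and Section 6 concludes. The proofs are in the Appendix.

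## 2 Existing methods

### 2.1 Notation

We consider

$$z^*:=\min_{\mathbf x\in X}\big\{\mathbf c^T\mathbf x+\mathbb E\,Q(\mathbf x,\xi)\big\},\qquad Q(\mathbf x,\xi):=\min_{y}\{q^Ty:\ Wy\ge h(\xi)-T(\xi)\mathbf x\}.\tag{1}$$

Here $X$ is a nonempty polytope, $W$ and $q$ are fixed, and $h$ and $T$ are affine in $\xi$. The matrix $W$ has $m$ rows, including any sign constraints. The components of $\xi$ are independent and lie in $[0,1]$. We assume that $Q(\mathbf x,\cdot)$ is finite and 1-Lipschitz on $[0,1]^d$ for all $\mathbf x\in X$. Other boxes and Lipschitz constants are handled by scaling. Lipschitz constants always refer to $\|\cdot\|_1$, and logarithms have base 2.

For fixed $\mathbf x$, the recourse function has the form

$$G(u)=\min_y\{q^Ty:\ Wy\ge h+Hu\}.\tag{2}$$

Let $\mathcal R_d(m,L)$ be the class of functions (2), with real data and at most $m$ rows, that are finite and $L$-Lipschitz on all of $\mathbb R^d$. This covers (1), because

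$$u\mapsto\min\{Q(\mathbf x,u')+\|u-u'\|_1:\ u'\in[0,1]^d\}$$

belongs to $\mathcal R_d(m+4d,1)$ and agrees with $Q(\mathbf x,\cdot)$ on the cube.

### 2.2 Existing lower and upper bounds

On each cell of a rectangular partition, the Jensen bound evaluates the recourse at the conditional mean. The upper bound used in [9] takes the largest expectation over all distributions on the vertices of the cell that have this mean. The following estimate has the known order [19]. Appendix B proves it for these particular bounds.

**Proposition 1.** *Let $\xi$ be uniform on $[0,1]^d$, and let $G$ be convex and 1-Lipschitz. On the grid of $K^d$ equal cells, the two bounds on $\mathbb E\,G(\xi)$ differ by at most $2^dd^2K^{-2}$.*

Thus $O(\varepsilon^{-d/2})$ evaluations suffice for fixed $d$, however large $m$ is.

### 2.3 Evaluation methods

We compare the grid with methods that are allowed to rely on $m$ being small.

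**Definition 1.** Fix $d\ge1$ and $\gamma>0$. A function $G$ is *$\varepsilon$-admissible* if it is a nondecreasing member of $\mathcal R_d(\varepsilon^{-\gamma},1)$ with $0\le G(0)\le1$.

An *evaluation method* for $(d,\gamma)$ is a deterministic algorithm that receives the integer $1/\varepsilon$ and adaptively queries rational points of $\mathbb R^d$. Each query is answered with the value and a subgradient of an unknown $\varepsilon$-admissible $G$, to as many digits as the algorithm reads. For all valid answers, it stops in time polynomial in $1/\varepsilon$ and returns $U$ with

$$\mathbb E\,G(\xi)\le U\le\mathbb E\,G(\xi)+\varepsilon,\qquad \xi\text{ uniform on }[0,1]^d.$$

The definition allows any efficient refinement rule driven by values and subgradients. It also allows sparse grids, deterministic quasi-Monte Carlo rules, and evaluations outside the support, as in the simplex scheme of [9].

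## 3 Boolean functions inside recourse problems

### 3.1 Two measures of size

For $f:\{0,1\}^n\to\{0,1\}$, let $\sigma(f)$ be the least $m$ such that some member of $\mathcal R_n(m,2)$ agrees with $f$ on $\{0,1\}^n$.

For $g:\{0,1\}^n\to\mathbb R$, let $\kappa(g)$ be the least integer $M\ge\max(n,2)$ such that some member of $\mathcal R_n(M,M)$ agrees with $g$ on $\{0,1\}^n$.

The first measure gives the sharp threshold, and the second behaves well under composition. Both are related to the nonnegative ranks of shifted Hamming distance matrices studied in [13, 24].

A sequence $f_n:\{0,1\}^n\to\{0,1\}$ is *explicit* if the table of $f_n$ can be computed in time $2^{O(n)}$.

### 3.2 One bit per cell

Let $K=2^b$ and $n=db$. Take the closed cells of the grid of side $1/K$ on $[0,1]^d$, and extend the boundary cells outward so that the $K^d=2^n$ cells cover $\mathbb R^d$. Put

$$\delta:=\frac1{32\,dK^2}.$$

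**Proposition 2.** *There are a labeling of the cells by $\{0,1\}^n$ and a nondecreasing $Q_0\in\mathcal R_d(O(db^2),1)$, with $Q_0(0)=0$, that have the following property. If a Boolean function $f$ has an extension $G\in\mathcal R_n(m,2)$, then there is a nondecreasing $Q_f\in\mathcal R_d(m+O(db^2),1)$ such that:*

1. *$Q_0\le Q_f\le Q_0+\delta$ everywhere;*
2. *$Q_f=Q_0$ on every cell whose label $w$ has $f(w)=0$;*
3. *for uniform $\xi$, we have $\mathbb E\,Q_f-\mathbb E\,Q_0\ge\delta p/2$, where $p$ is the fraction of labels with $f(w)=1$.*

*The labeling, the rational data of $Q_0$, and $\mathbb E\,Q_0$ are computable in time polynomial in $d$ and $b$. If $G$ has rational data, those of $Q_f$ are computable from them in polynomial time.*

The proof is in Appendix C. It uses repeated folding, as in Ben-Tal and Nemirovski [3]. Buchheim [5] used their polygon to encode independent sets in a problem with one random parameter. Here we need arbitrary extensions $G$ and perturbations of exactly the order $K^{-2}$ that appears in Proposition 1.

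### 3.3 Reducing the Lipschitz constant

A large Lipschitz constant of $G$ would force a smaller $\delta$. The next result trades that constant for constraints.

**Proposition 3.** *There is an absolute constant $C$ such that every Boolean function $f$ on $n$ bits satisfies*

$$\sigma(f)\le 2^{C\sqrt{n\log\kappa(f)}}.$$

In particular, an exponential lower bound on $\sigma$ gives one on $\kappa$. This is why an arbitrarily slow improvement on $\varepsilon^{-d/2}$ suffices in Theorem 1. The proof is in Appendix D.

### 3.4 From a hard function to scenarios

**Proposition 4.** *Suppose that an explicit sequence satisfies $\kappa(f_n)\ge2^{\beta n}$ for some $\beta>0$ and all large $n$. Given $M\ge2$, one can list a multiset $\mathcal W\subseteq\{0,1\}^M$ in time $M^{O(1)}$ such that*

$$\Big|\frac1{|\mathcal W|}\sum_{w\in\mathcal W}g(w)-2^{-M}\sum_{w\in\{0,1\}^M}g(w)\Big|\le\frac1M$$

*for every $g:\{0,1\}^M\to[-M,M]$ with $\kappa(g)\le M$.*

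The proof, in Appendix E, follows the hardness-versus-randomness method [23, 2, 15, 17, 11]. We cannot simply quote those theorems. Their hypothesis concerns circuits, whereas our reconstruction must control both the size and the Lipschitz constant of a linear program.

## 4 The all-or-nothing theorem

**Theorem 1.** *The following statements are equivalent.*

**(a)** *For some $d\ge1$ and $\gamma>0$, there is an evaluation method for $(d,\gamma)$ that makes $o(\varepsilon^{-d/2})$ queries as $\varepsilon\to0$.*

**(b)** *There is a deterministic algorithm that, given $m$, $d$ and $0<\varepsilon\le1/2$, lists points $u^1,\dots,u^N\in[0,1]^d$ in time $(md/\varepsilon)^{O(1)}$ such that*

$$\Big|\frac1N\sum_{s=1}^NG(\varphi(u^s))-\int_{[0,1]^d}G(\varphi(u))\,du\Big|\le\varepsilon\tag{3}$$

*for every $G\in\mathcal R_d(m,1)$ and every map $\varphi(u)=(\varphi_1(u_1),\dots,\varphi_d(u_d))$ with nondecreasing $\varphi_i:[0,1]\to[0,1]$.*

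**(c)** *Some explicit sequence satisfies $\sigma(f_n)\ge2^{\alpha n}$ for some $\alpha>0$ and all large $n$.*

*If these statements are false, then for every $d$ and $\gamma$, every evaluation method makes more than $\frac12(256\,d\varepsilon)^{-d/2}$ queries in the worst case for infinitely many $\varepsilon$.*

The proof is in Appendix A. Together with Proposition 1, it leaves two possibilities. Either the uniform grid has the optimal order among evaluation methods in every dimension, or there is a fully polynomial conservative method.

To obtain that method, apply (b) with $m+4d$ rows and accuracy $\varepsilon/2$. Let $\varphi_i$ be the quantile function of $\xi_i$, put $\xi^s=\varphi(u^s)$, and solve

$$z^U:=\frac\varepsilon2+\min_{\mathbf x\in X,\ y^1,\dots,y^N}\Big\{\mathbf c^T\mathbf x+\frac1N\sum_sq^Ty^s:\ Wy^s\ge h(\xi^s)-T(\xi^s)\mathbf x\ \ \forall s\Big\}.\tag{4}$$

This linear program has polynomially many rows. Since (3) holds for all $\mathbf x$ simultaneously, its solution $\mathbf x^U$ satisfies

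$$\mathbf c^T\mathbf x^U+\mathbb E\,Q(\mathbf x^U,\xi)\le z^U\le z^*+\varepsilon.\tag{5}$$

The passage from (a) to (5) is constructive.

---

**Algorithm 1** From an improved evaluation method to a conservative solution

**Require:** a method as in (a), in some dimension $d_0$; problem (1) with its quantile functions; $\varepsilon$.

**Ensure:** $\mathbf x^U$ and $z^U$ satisfying (5).

1. Choose $b=O(\log(md/\varepsilon))$ sufficiently large. Run the method on the function $Q_0$ of Proposition 2 in dimension $d_0$, with accuracy $1/(256\,d_04^b)$.
2. Tabulate the Boolean function that is 0 on one cell containing each query and 1 on all other cells.
3. Apply Proposition 4 to this table, and read the resulting strings as binary digits of $u^1,\dots,u^N$.
4. Solve (4).

---

The improved method is used only once, on a test function unrelated to problem (1). The record of where it looked replaces the random numbers of a sampling scheme.

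## 5 Consequences for circuit complexity

Let $s(f)$ be the least number of inputs and gates in a Boolean circuit of fan-in two computing $f$. All $n$ inputs are counted.

**Theorem 2.** *For every Boolean function $f$ on $n\ge2$ bits,*

$$\sigma(f)\le s(f)^{O(\log s(f))}\qquad\text{and}\qquad s(f)\le(n+\sigma(f))^{O(1)}.\tag{6}$$

*Given a circuit of size $s$, a rational extension in $\mathcal R_n(s^{O(\log s)},2)$ can be constructed in time $s^{O(\log s)}$. Consequently:*

1. *If some explicit sequence has $s(f_n)\ge2^{\Omega(n)}$, the statements of Theorem 1 are true.*
2. *If the statements of Theorem 1 are true, some explicit sequence has $s(f_n)\ge2^{\Omega(\sqrt n)}$.*

The hypothesis in part 1 is the one under which Impagliazzo and Wigderson [17] derive $\mathrm P=\mathrm{BPP}$. To our knowledge, the conclusion in part 2 is open even with "superpolynomial" in place of $2^{\Omega(\sqrt n)}$.

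We claim no new technique for (6). The first inequality adapts the quasi-polynomial simulations of Fortnow and Lund [7] and of Kalai, Raz and Regev [18]. The second adapts the rounding argument of Rothvoß [25]. Appendix F proves the forms we need.

By (6) and counting, most Boolean functions have exponential $\sigma$. Point sets satisfying (3) with polynomial $N$ therefore exist, and the difficulty is to list them. This is why Definition 1 includes a time bound.

Evaluation methods do not inspect the matrix $W$. The next result covers methods that do, such as decision rules or column and constraint generation. It even lets the search for a bound be free and charges only for checking it. We write NQP for nondeterministic time $2^{(\log n)^{O(1)}}$.

**Theorem 3.** *Fix $d\ge1$ and $0<\gamma<d/2$, and let $\xi$ be uniform on $[0,1]^d$. Suppose that a deterministic verifier receives rational data of a nondecreasing $G\in\mathcal R_d(m,1)$, rationals $U$ and $\varepsilon\in(0,1)$, and a certificate. Suppose further that:*

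- *it runs in time $\varepsilon^{-d/2+\gamma}I^{O(1)}$, where $I$ is the input length without the certificate;*
- *it accepts no certificate if $U<\mathbb E\,G(\xi)$;*
- *it accepts some certificate if $U\ge\mathbb E\,G(\xi)+\varepsilon$.*

*Then $\mathrm{NQP}\not\subseteq\mathrm{P/poly}$.*

With $\gamma=0$, the grid of Proposition 1 gives such a verifier without any certificate. The proof is in Appendix G.

## 6 Conclusions

Among efficient evaluation methods, improving the worst-case order of partition refinement is equivalent to removing the curse of dimensionality. This remains so for monotone recourse, the class singled out in [9]. Under a standard hypothesis the polynomial alternative is the true one, and (4) gives conservative decisions with polynomially many scenarios. Proving it without a hypothesis would establish superpolynomial circuit lower bounds.

These results concern worst-case guarantees. They do not limit the gains of adaptive refinement on particular instances, and the exponents in Algorithm 1 are too large for practical use. For methods that read the data, we have proved the barrier of Theorem 3 but not an equivalence.

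## 7 Appendix

### A Proof of Theorem 1

Sums, maxima, nonnegative multiples and affine substitutions preserve the form (2). So does composition with a nondecreasing outer function $\Psi$ of that form, because

$$\Psi(G_1(u),\dots,G_t(u))=\min\{\Psi(v):\ v_j\ge G_j(u)\ \ \forall j\}.$$

In these operations the row counts add, with $O(1)$ extra rows per function. The following lemma allows nonconvex operations on the Boolean cube.

**Lemma 1.** *There is an absolute constant $C$ such that the following holds for functions on $\{0,1\}^n$ and integers $M\ge\max(n,t,2)$.*

*(i) If $g$ takes values in $[0,1]$ and depends on at most $\log M$ coordinates, then $\kappa(g)\le M$.*

*(ii) If $\kappa(g_j)\le M$ for $j=1,\dots,t$ and $\Phi,\Phi'\in\mathcal R_t(M,M)$, then $\kappa\big((\Phi-\Phi')(g_1,\dots,g_t)\big)\le M^C$.*

*Proof.* (i) If $g$ depends only on the coordinates in $A$, use the extension

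$$\max_{z\in\{0,1\}^A}\Big\{g(z)-\sum_{i\in A}\big(z_i(1-u_i)+(1-z_i)u_i\big)\Big\}.$$

(ii) We first treat negation. Let $G\in\mathcal R_n(M,M)$ extend $g$. By duality,

$$G(u)=\max_{\lambda\in\Lambda}\lambda^T(h+Hu),\qquad\Lambda=\{\lambda\ge0:\ W^T\lambda=q\}.$$

After redundant equations are deleted, $\Lambda$ is described by at most $3M$ inequalities. Each $\lambda\in\Lambda$ gives an affine minorant of $G$ on $\mathbb R^n$, so $\|H^T\lambda\|_\infty\le M$. Define

$$G^-(u)=-\max_{\lambda\in\Lambda}\Big\{\lambda^Th+\sum_i\min\big(Mu_i,\ (H^T\lambda)_i+M(1-u_i)\big)\Big\}.$$

For $u_i\in\{0,1\}$, the $i$th minimum equals $(H^T\lambda)_iu_i$. Hence $G^-\in\mathcal R_n(5M,M)$ extends $-g$.

Now let $G_j$ extend $g_j$. The function $\Psi(v)=\Phi(v)+M\sum_jv_j$ is nondecreasing. Therefore $\Psi(G_1,\dots,G_t)+M\sum_jG_j^-$ has the form (2) and extends $\Phi(g_1,\dots,g_t)$. Its row count and Lipschitz constant are polynomial in $M$. Do the same for $\Phi'$, negate, and add. ∎

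We apply part (ii) to four kinds of outer function:

- linear combinations;
- $\operatorname{clip}(z)=z_+-(z-1)_+$;
- extensions of functions with small $\kappa$;
- the parity of $t$ bits.

For parity, the sequences $k^2+(k\bmod2)$ and $k^2$, for $0\le k\le t$, are convex. Parity is the difference of their piecewise linear interpolants, evaluated at $\sum_jv_j$.

**Proof of Theorem 1.**

*(a) ⇒ (c).* We use only that the method makes at most $\frac12(256\,d\varepsilon)^{-d/2}$ queries for all small $\varepsilon$. This also proves the last assertion of the theorem.

Take $b$ large, $K=2^b$, $n=db$ and $\varepsilon=\delta/8=1/(256\,dK^2)$. The function $Q_0$ of Proposition 2 is $\varepsilon$-admissible. Run the method on it, answering the queries by linear programming, and let $U$ be the output. There are at most $K^d/2$ queries.

For each query choose a cell containing it. Let $f_n$ be 0 on the labels of these cells and 1 elsewhere. Its table is computed in time $2^{O(n)}$, and at least half of its entries are 1.

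Suppose that $\sigma(f_n)\le\varepsilon^{-\gamma}/2$. Then $Q_{f_n}$ is $\varepsilon$-admissible for large $b$. It dominates $Q_0$ and equals $Q_0$ at every query. All the values and subgradients supplied are therefore valid for $Q_{f_n}$ as well, so

$$\mathbb E\,Q_{f_n}\le U\le\mathbb E\,Q_0+\varepsilon.$$

But Proposition 2 gives $\mathbb E\,Q_{f_n}-\mathbb E\,Q_0\ge\delta/4=2\varepsilon$, a contradiction.

Thus $\sigma(f_n)>\frac122^{2\gamma n/d}$. For lengths not divisible by $d$, add fewer than $d$ unused variables, which cannot decrease $\sigma$. This gives (c) with $\alpha=\gamma/d$.

*(c) ⇒ (b).* By Proposition 3, $\kappa(f_n)\ge2^{(\alpha/C)^2n}$ for large $n$, so Proposition 4 applies.

Let $b=\lceil\log(2d/\varepsilon)\rceil$. For $w\in\{0,1\}^{db}$, let $u(w)$ be the center of the cell of side $2^{-b}$ with binary digits $w$. Put

$$g(w)=G(\varphi(u(w)))-G(0).$$

Then $|g|\le d$. Each $\varphi_i(u_i(w))$ depends on $b$ bits, so Lemma 1 gives $\kappa(g)\le(md/\varepsilon)^{O(1)}$, uniformly in $G$ and $\varphi$.

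Since $\varphi_i$ is monotone, moving a uniform $u_i$ to the center of its interval changes $\varphi_i(u_i)$ by at most $2^{-b}$ in expected absolute value. The mean of $g+G(0)$ is therefore within $d2^{-b}\le\varepsilon/2$ of the integral in (3).

Apply Proposition 4 with an $M=(md/\varepsilon)^{O(1)}$ that exceeds $db$, $2/\varepsilon$ and the bound on $\kappa(g)$. Use the first $db$ bits of each string. The points $u(w)$, $w\in\mathcal W$, satisfy (3).

*(b) ⇒ (a).* Suppose that $N\le(md/\varepsilon)^c$ in (b). Fix $d>4c$ and $\gamma=1$. Use (b) with $m=1/\varepsilon$, accuracy $\varepsilon/4$ and $\varphi$ the identity. Compute the average of $G$ over the points to within $\varepsilon/4$, and add $\varepsilon/2$. This is an evaluation method with $O(\varepsilon^{-2c})=o(\varepsilon^{-d/2})$ queries. ∎

### B Proof of Proposition 1

For a cell center $c$ and $e\in\{\pm1/(2K)\}^d$, put

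$$D(c,e)=G(c+e)+G(c-e)-2G(c)\ge0.$$

Subtracting a supporting affine function at $c$ does not change the gap on that cell. It leaves the value 0 at $c$ and a value in $[0,D(c,e)]$ at the vertex $c+e$. So the gap on the cell is at most $\sum_eD(c,e)$.

For fixed $e$, the centers split into at most $dK^{d-1}$ chains $c,c+2e,c+4e,\dots$. Along a chain, the increments of $G$ over successive steps $e$ are nondecreasing and at most $d/(2K)$ in absolute value. The sum of $D(c,e)$ along the chain is therefore at most $d/K$. The total gap is at most

$$K^{-d}\cdot2^d\cdot dK^{d-1}\cdot d/K=2^dd^2K^{-2}.\qquad∎$$

### C Proof of Proposition 2

*Labels.* For $t\in\mathbb R$, define

$$s_0(t)=t,\qquad s_{j+1}=\min(2s_j,\,2-2s_j).$$

On $[0,1]$, the function $s_j$ maps each dyadic interval of length $2^{-j}$ linearly onto $[0,1]$, and equals $1/2$ at its midpoint. For $j<b$ these midpoints are multiples of $1/K$. Outside $[0,1]$, $s_j$ never equals $1/2$.

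Thus $s_j-1/2$ has constant sign in the interior of each of the $K$ extended grid intervals. The $b$ signs identify the interval: the first selects a half of $[0,1]$, and $s_1$ maps that half bijectively onto $[0,1]$. Recording a positive sign as 1, in each of the $d$ coordinates, labels the cells bijectively.

*Convex representation.* We have $s_j=A_j-B_j$, where

$$A_0=t,\quad B_0=0,\quad A_{j+1}=2(A_j+B_j),\quad B_{j+1}=\max(4B_j,\,4A_j-2).$$

By induction, $A_j$ and $B_j$ are nondecreasing, $4^j$-Lipschitz, and zero at $t=0$. The recursion is convex and nondecreasing in $(A_j,B_j)$. Replacing its equations by inequalities therefore represents each function in the form (2) with $O(j+1)$ rows.

For $0\le j<b$, put

$$\tau_j=2dK2^{-j},\qquad z_j=\tfrac12+\tau_j\big(s_j-\tfrac12\big),\qquad v_j=\operatorname{clip}(z_j).$$

With $\tilde A_j=\tau_jA_j+(1-\tau_j)/2$, we have $v_j=A_j'-B_j'$, where

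$$A_j'=\max(\tilde A_j,\ \tau_jB_j),\qquad B_j'=\max(\tilde A_j-1,\ \tau_jB_j).$$

These functions are nondecreasing, $2dK2^j$-Lipschitz, and zero at $t=0$. Hence

$$R(\xi)=\sum_{i=1}^d\sum_{j<b}(A_j'+B_j')(\xi_i)$$

is $4dK^2$-Lipschitz and has $O(db^2)$ rows.

Let $v(\xi)=(v_j(\xi_i))_{i,j}\in[0,1]^n$. If $\xi$ lies in the cell labeled $w$, then $w$ is a vertex of $[0,1]^n$ nearest to $v(\xi)$.

Suppose in addition that $\xi\in[0,1]^d$ and that each coordinate is at least $1/(4dK)$ from the grid. Then $|s_j-\frac12|\ge2^j/(4dK)$, so $v(\xi)=w$. Such points fill a fraction $(1-\frac1{2d})^d\ge\frac12$ of each cell of $[0,1]^d$.

*The perturbation.* Define

$$\Phi(v)=\max\Big\{0,\ G(v)+2\sum_{k=1}^n\big(|v_k-\tfrac12|-\tfrac12\big)\Big\}\in\mathcal R_n(m+O(n),4).$$

If $w$ is a vertex nearest to $v\in[0,1]^n$, the second entry equals $G(v)-2\|v-w\|_1\le f(w)$. So $0\le\Phi(v)\le f(w)$, and $\Phi(w)=f(w)$. Set

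$$Q_0=4\delta R,\qquad Q_f=Q_0+\delta\,\Phi(v(\xi)).$$

Properties 1–3 follow from the two preceding paragraphs.

The function $\Psi(\alpha,\beta)=\Phi(\alpha-\beta)+4\sum_k(\alpha_k+\beta_k)$ is nondecreasing and 8-Lipschitz. Moreover, $Q_f=\delta\,\Psi(A',B')$, where $A'$ and $B'$ collect the values $A_j'(\xi_i)$ and $B_j'(\xi_i)$. Hence $Q_f$ is nondecreasing and has the form (2) with $m+O(db^2)$ rows. Its Lipschitz constant is at most $8\delta\cdot4dK^2=1$.

*The mean of $Q_0$.* For uniform $t$, each $s_j(t)$ is uniform on $[0,1]$. Thus

$$\mathbb EA_0=\tfrac12,\qquad \mathbb EB_j=\mathbb EA_j-\tfrac12,\qquad \mathbb EA_{j+1}=2(\mathbb EA_j+\mathbb EB_j).$$

Also $A_j'+B_j'=2\tau_jB_j+(z_j)_++(z_j-1)_+$, with $z_j$ uniform on a known interval. These formulas give $\mathbb E\,Q_0$ exactly in polynomial time. ∎

### D Proof of Proposition 3

Let $M=\kappa(f)$, so that $n\le M\le2^n$ by Lemma 1(i). Let $G$ be an $M$-Lipschitz extension of $f$ with $M+O(1)$ rows. Replacing it by $\max(G,0)$, we may assume $G\ge0$. Put

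$$e=\lceil\log M\rceil,\qquad a=\lceil\sqrt{ne}\,\rceil,\qquad t=\lceil n/a\rceil.$$

Then $e\le a$ and $te\le2a$. Add unused variables, to be fixed to zero at the end, and split the input into $t$ blocks of $a$ bits.

For $r,z\in\mathbb F_{2^a}$, let $h_r(z)$ be the first $e$ bits of $rz$. For $z\ne z'$ and uniform $r$, we have $\Pr[h_r(z)=h_r(z')]=2^{-e}$.

Introduce the following nonnegative variables:

- for each block $j$, a probability distribution $P_j$ on $\{0,1\}^a$;
- for each $r$ and each label $\ell\in(\{0,1\}^e)^t$, a mass $p_{r\ell}$;
- for each $r,\ell,j$, a measure $P_{r\ell j}$ of total mass $p_{r\ell}$, supported on $\{z:h_r(z)=\ell_j\}$.

Impose $\sum_\ell P_{r\ell j}=P_j$ for all $r$ and $j$. Let $\bar v$ be the vector whose $j$th block is $\sum_zP_j(z)z$. Define $v_{r\ell}$ from the measures $P_{r\ell j}$ in the same way.

Using the data of $G$, put

$$\hat G(p,v)=\min\{q^Ty:\ Wy\ge ph+Hv\}.$$

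This equals $pG(v/p)$ for $p>0$, and $\hat G(0,0)=0$. Define

$$G'(u)=\min\Big\{\mathbb E_r\sum_\ell\hat G(p_{r\ell},v_{r\ell})+2\|u-\bar v\|_1\Big\},$$

where the minimum is over all the variables above. This function has the form (2) and is finite and 2-Lipschitz. It has $2^{a+te}\cdot O(t2^a+M)=2^{O(a)}$ rows.

It remains to show that $G'(w)=f(w)$ for Boolean $w=(w_1,\dots,w_t)$. Point masses at the blocks $w_j$ give $G'(w)\le f(w)$.

Conversely, take any feasible point and put

$$\Delta=\|w-\bar v\|_1=\sum_{j,z}P_j(z)\|z-w_j\|_1.$$

Let $p_r$ and $v_r$ be the mass and vector belonging to the label $(h_r(w_1),\dots,h_r(w_t))$. The labels that differ from it in position $j$ have total mass at most $P_j(z\ne w_j)$. Hence $p_r\ge1-\Delta$. Since $P_{r\ell j}\le P_j$,

$$\mathbb E_r\|v_r-p_rw\|_1\le\sum_{j,z}P_j(z)\,\|z-w_j\|_1\Pr_r[h_r(z)=h_r(w_j)]=2^{-e}\Delta.$$

We have $\hat G(p_r,v_r)\ge p_rf(w)-M\|v_r-p_rw\|_1$, and the other labels contribute nonnegative terms. The objective is therefore at least

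$$(1-\Delta)f(w)-M2^{-e}\Delta+2\Delta\ge f(w).\qquad∎$$

### E Proof of Proposition 4

Assume $\beta\le1$. Let $n=\lceil C_0\beta^{-1}\log M\rceil$ and $f=f_n$, where the absolute constant $C_0\ge6$ is chosen in Step 4. We may assume that $M$ is large, and in particular that $8n^2\le M$ and $\kappa(f)\ge M^{C_0}$. For the finitely many other $M$, list the whole cube.

*Step 1: a locally decodable encoding* (as in [2]). Let $h$ be the power of two in $[n,2n)$. Let $\mathbb F$ be the field with $h^3$ elements, identified with bit strings through a basis over $\mathbb F_2$. Let $H\subset\mathbb F$ consist of the strings whose last $2\log h$ bits vanish.

With $\nu=\lceil n/\log h\rceil$, padding with zeros embeds $\{0,1\}^n$ in $H^\nu$. Interpolate $f$ by a polynomial $P:\mathbb F^\nu\to\mathbb F$ of degree less than $h$ in each variable. Its total degree is at most $D=\nu(h-1)<h^2$. Define

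$$F(y,c)=\langle c,P(y)\rangle\bmod2,\qquad y\in\mathbb F^\nu,\ c\in\mathbb F.$$

This is a Boolean function on $\ell$ bits, with $n\le\ell\le4n$ for large $n$. Its table is computable in time $2^{O(n)}$.

Fix distinct nonzero $\tau_0,\dots,\tau_D\in\mathbb F$. Interpolation along a line gives constants $\lambda_j$ such that $P(w)=\sum_j\lambda_jP(w+\tau_ju)$ for all $w,u$. Apply an $\mathbb F_2$-linear functional that maps 1 to 1. We obtain constants $c_j$ such that, for all $u$ and $c$,

$$f(w)=\bigoplus_{j=0}^D\big[F(w+\tau_ju,\ c)\oplus F(w+\tau_ju,\ c+c_j)\big].\tag{7}$$

There are $t=2(D+1)\le M$ terms. For uniform $(u,c)$, each argument of $F$ is uniform. For fixed $(u,c)$, each bit of an argument depends on at most one bit of $w$.

*Step 2: a hard-core weight* (as in [15]). Put $\chi=(-1)^F$ and $\rho=1/(10t)$. For an integer $B\ge M$, let $\mathcal G$ be the class of functions $\psi:\{0,1\}^\ell\to[-1,1]$ with $\kappa(\psi)\le B$.

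We claim that there is an absolute constant $C_1$ with the following property. If $\kappa(f)>B^{C_1}$, then some $\mu:\{0,1\}^\ell\to[0,1]$ satisfies

$$\mathbb E\mu\ge\rho,\qquad\mathbb E[\mu\chi\psi]\le1/B\quad\text{for all }\psi\in\mathcal G.\tag{8}$$

Suppose that no such $\mu$ exists. The weights with $\mathbb E\mu\ge\rho$ form a compact convex set. By the minimax theorem, some convex combination $\bar\psi$ of members of $\mathcal G$ has $\mathbb E[\mu\chi\bar\psi]>1/(2B)$ for all of them. The set where $\chi\bar\psi\le1/(2B)$ then has density below $\rho$, since otherwise its indicator would be a counterexample.

By Hoeffding's inequality, an average $\hat\psi$ of $O(B^2\ell)$ members of $\mathcal G$ is within $1/(4B)$ of $\bar\psi$ everywhere. So $\hat F=\operatorname{clip}(\frac12-2B\hat\psi)$ equals $F$ outside a set of density below $\rho$.

Substitute $\hat F$ for $F$ in (7), using the real extension of parity given after Lemma 1, and clip the result. For each $w$, this gives $f(w)$ with probability at least $9/10$ over $(u,c)$.

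By Hoeffding's inequality and a union bound, there are $O(n)$ pairs $(u,c)$ such that, for every $w$, at least three quarters give $f(w)$. The average $A(w)$ of these results is within $1/4$ of $f(w)$. Hence $f=\operatorname{clip}(2A-\frac12)$.

This expression for $f$ nests Lemma 1 a bounded number of times. Therefore $\kappa(f)\le B^{C_1}$, which proves the claim.

*Step 3: the generator* (as in [23, 17]). Put

$$k=40tM^3,\qquad a=\lceil\log(Mk)\rceil,\qquad R=\lceil6\ell/a\rceil.$$

For large $M$ we have $\log M\le a\le6\log M\le\ell$. In particular, $k\le2^\ell$ and $R=O(1/\beta)$.

Take $\ell$ disjoint groups of $R$ elements. Choose sets $S_{ij}$, for $i\le M$ and $j\le k$, each with one element per group, such that any two share fewer than $a$ elements.

A random candidate shares at least $a$ elements with a fixed set with probability at most $\binom\ell aR^{-a}\le2^{-a}$. Since $Mk\le2^a$, greedy search through the $R^\ell$ candidates succeeds.

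A seed consists of $\zeta\in\{0,1\}^{\ell R}$ and $y,y'\in\mathbb F_{2^\ell}$. With distinct $\theta_1,\dots,\theta_k\in\mathbb F_{2^\ell}$, set

$$y_{ij}=\zeta|_{S_{ij}}+y+\theta_jy',\qquad w_i=\bigoplus_{j=1}^kF(y_{ij}).$$

Let $\mathcal W$ list the strings $w$ over all seeds. This takes time $M^{O(1)}$. For each $i$, the points $y_{i1},\dots,y_{ik}$ are uniform and pairwise independent.

*Step 4: the comparison* (as in [11]). Let $g$ be as in the proposition. Take $B=M^{C_2}$, with $C_2$ a sufficiently large absolute constant, and then take $C_0>C_1C_2$. Step 2 supplies $\mu$.

Let $U_{ij}$ be independent and uniform on $[0,1]$. Modify the array of bits $F(y_{ij})$ one entry at a time, flipping entry $(i,j)$ when $U_{ij}<\mu(y_{ij})/2$.

Consider the modification of entry $(i,j)$. Condition on $y$, $y'$, the bits of $\zeta$ outside $S_{ij}$, and all other $U_{i'j'}$. Then $z=y_{ij}$ is uniform. Every other entry, modified or not, is a Boolean function of fewer than $a$ bits of $z$.

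Let $g_0(z)$ and $g_1(z)$ be the values of $g$ on the vector of row parities when entry $(i,j)$ is forced to 0 and 1, respectively. Put $\psi=(g_1-g_0)/(2M)$. Since $2^a$, $k$ and $\ell$ are at most $M^6$, Lemma 1 gives $\pm\psi\in\mathcal G$ for an absolute $C_2$.

The modification changes the conditional expectation of $g$ by

$$\mathbb E\big[\tfrac\mu2\,\chi\,(g_1-g_0)\big]=M\,\mathbb E[\mu\chi\psi].$$

By (8), this is at most $M/B$ in absolute value. All $Mk$ modifications change the expectation by at most $M^2k/B\le1/(2M)$.

In the final array we may equivalently replace each entry by a fresh fair bit with probability $\mu(y_{ij})$. Within a row, the replacement indicators are pairwise independent and have mean at least $\rho$. By Chebyshev's inequality, a given row has no replacement with probability at most $1/(k\rho)$.

Conditional on every row having a replacement, the row parities are uniform on $\{0,1\}^M$. The final expectation is therefore within $2M\cdot M/(k\rho)=1/(2M)$ of the uniform mean of $g$. Adding the two errors completes the proof. ∎

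### F Proof of Theorem 2

The two consequences follow from (6) and Theorem 1(c). We prove the inequalities.

*From a circuit to a recourse function.* Write the circuit with wires $z_1,\dots,z_S$, where $S=2^\ell=O(s)$. The first $n$ wires are inputs, every later wire is the NAND of two earlier ones, and $z_S$ is the output. Take a field $\mathbb F$ of characteristic two with $8S\ell\le|\mathbb F|<16S\ell$. Put $\eta=\ell/|\mathbb F|\le1/(8S)$.

For $0\le t\le S$ and $r\in\mathbb F^\ell$, consider a complete binary tree with $S$ leaves. Leaf $i$ carries $z_i$ if $i\le t$, and 0 otherwise. A node at height $k$ carries its left child plus $r_k$ times its right child. The root $H_{t,r}$ satisfies

$$H_{0,r}=0,\qquad H_{t,r}=H_{t-1,r}+\pi_t(r)z_t,\tag{9}$$

where $\pi_t(r)$ is a known monomial.

Introduce a symbol for each wire, one for the constant 0, and one for each triple consisting of $t$, an internal node of height $k$, and $(r_1,\dots,r_k)$. There are $S^{O(\log S)}$ symbols. Their *relations* are the conditions $z_i\in\{0,1\}$, the value of the constant, the gate equations, the tree equations, and (9). Each involves at most three symbols.

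For every set of at most four symbols, take a probability distribution on the assignments that satisfy all relations within the set. Require these distributions to have consistent marginals. This defines a rational polytope of size $S^{O(\log S)}$. Minimizing over it, put

$$G(u)=\min\Big\{\Pr[z_S=1]+2\sum_{i\le n}\big|u_i-\Pr[z_i=1]\big|\Big\}.$$

This function is 2-Lipschitz. For Boolean $w$, the true computation gives $G(w)\le f(w)$.

For the reverse inequality, fix a feasible point. Call a symbol *wrong* if it differs from its true value on input $w$, and *right* otherwise. Let $p_i=\Pr[z_i\text{ wrong}]$. We claim that

$$\mathbb E_r\Pr[z_i\text{ wrong},\ H_{t,r}\text{ right}]\le\eta p_i\qquad(i\le t).\tag{10}$$

Let $N_k$ be the ancestor of leaf $i$ at height $k$, so that $N_0=z_i$. Consider the distribution on $z_i$, $N_{k-1}$, the sibling of $N_{k-1}$, and $N_k$. The marginal of the first three does not depend on $r_k$. If $N_{k-1}$ is wrong, at most one value of $r_k$ makes $N_k$ right.

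Hence $\mathbb E_r\Pr[z_i\text{ wrong},\ N_k\text{ right}]$ grows by at most $p_i/|\mathbb F|$ at each height. It is zero at height 0, which proves (10).

Put $e_t=\mathbb E_r\Pr[H_{t,r}\text{ wrong}]$ and $\Delta=\sum_{i\le n}p_i$. By (10), $p_i\le e_t/(1-\eta)$ for $i\le t$. By (9), $e_n\le\Delta$.

Let $t>n$. If $H_{t,r}$ is wrong and $H_{t-1,r}$ is right, then $z_t$ is wrong. If $z_t$ is wrong, so is one of its two inputs. Use the first implication on the three symbols of (9), and the second on $H_{t-1,r}$ together with the three wires of the gate. With (10), we get

$$e_t\le\Big(1+\frac{2\eta}{1-\eta}\Big)e_{t-1}.$$

Thus $p_S\le\frac87\exp(2/7)\,\Delta\le2\Delta$. The objective at $u=w$ is at least $f(w)-p_S+2\Delta\ge f(w)$.

*From a recourse function to a circuit.* Let $G\in\mathcal R_n(m,2)$ extend $f$. For each Boolean $w$, choose an optimal primal slack vector $\varsigma(w)\ge0$ and an optimal dual vector $\lambda(w)\ge0$. Put $g(w)=H^T\lambda(w)$, so that $\|g(w)\|_\infty\le2$. Duality gives

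$$f(w')-f(w)-g(w)^T(w'-w)=\lambda(w)^T\varsigma(w').\tag{11}$$

The left side is at most $2n+1$. Delete slack coordinates that vanish for every $w'$. Scale each remaining one to have maximum 1, and scale the corresponding coordinate of $\lambda$ inversely. Then (11) still holds, and $\|\lambda(w)\|_\infty\le2n+1$.

Let $N=n+m+2$. Among the vectors $V(w)=(1,w,f(w),\varsigma(w))$, choose a basis of their span with maximal volume. By Cramer's rule, every $V(w)$ has coefficients in $[-1,1]$ in this basis. Round the basis entries to multiples of $\tau=1/(5N^3)$.

Consider this test: does some combination of the rounded vectors, with coefficients in $[-1,1]$, lie within $N\tau$ in the maximum norm of $(1,w,0,\varsigma)$ for some $\varsigma\ge0$? If $f(w)=0$, the answer is yes.

Conversely, if the answer is yes, then $(1,w,0,\varsigma)$ is within $2N\tau$ of the span. By (11), the linear form

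$$(v_0,v,z,\varsigma)\mapsto z-f(w)v_0-g(w)^T(v-v_0w)-\lambda(w)^T\varsigma$$

vanishes on the span. The absolute values of its coefficients sum to at most $2N^2$. Hence $f(w)+\lambda(w)^T\varsigma\le4N^3\tau<1$, and $f(w)=0$.

The test is a rational linear program of bit length $N^{O(1)}$. Since linear programming takes polynomial time, $f$ has a circuit of size $N^{O(1)}$. ∎

### G Proof of Theorem 3

We use the following theorem of Murray and Williams [22]. Suppose that, for some $\theta\in(0,1)$, a nondeterministic algorithm takes time $O(2^{n-n^\theta})$ on circuits with $n$ inputs and size $2^{n^\theta}$. Suppose that it accepts every unsatisfiable circuit and rejects every circuit satisfied by at least a quarter of its inputs. Then $\mathrm{NQP}\not\subseteq\mathrm{P/poly}$.

Take $\theta=1/3$, and let such a circuit compute $f$. Add fewer than $d$ unused inputs so that $n=db$. By Theorem 2 and Proposition 2, we can construct $Q_f$ and $\mathbb E\,Q_0$ in time $2^{O(n^{2/3})}$. Put

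$$\varepsilon=\delta/16=\Theta(2^{-2n/d}),\qquad U=\mathbb E\,Q_0+\varepsilon.$$

Guess a certificate and run the verifier on $Q_f$, $U$ and $\varepsilon$.

If the circuit is unsatisfiable, then $Q_f=Q_0$, so some certificate is accepted. If at least a quarter of the inputs satisfy it, then $\mathbb E\,Q_f\ge\mathbb E\,Q_0+\delta/8>U$, so none is accepted. The total time is

$$2^{(1-2\gamma/d)n+O(n^{2/3})}=O\big(2^{n-n^{1/3}}\big),$$

and the cited theorem applies. ∎
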